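# Certifying semidefinite programs with Hankel blocks via straight-line programs: a symmetry approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semidefinite programs in which each block is Hankel in either the primal or the dual. These include all conic problems over products of cones of nonnegative univariate polynomials and their duals, with no bound on the degrees. We show that every strictly feasible system of this kind has a solution computed by a straight-line program whose length is polynomial in the matrix order and in the *double* logarithm of a condition number.

For rational data, this gives a nondeterministic polynomial-time procedure, using an oracle for exact arithmetic (PosSLP), that approximates a relative interior solution of the self-dual homogeneous model to doubly exponential accuracy and returns its exact ranks. No regularity is assumed. It follows that feasibility, weak infeasibility, attainment and absence of a duality gap all lie in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ for this class, and that its feasibility problem is in NP if and only if PosSLP is. We prove that short certificates exist. We do not show how to find them efficiently, and we do not treat general blocks of order three or more.

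## 1 Introduction

Let $\mathcal P_d$ be the cone of real polynomials in one variable that have degree at most $2d$ and are nonnegative on $\mathbb R$. Its dual $\mathcal H_d$ consists of the vectors $(y_0,\dots,y_{2d})$ whose Hankel matrix $(y_{a+b})_{a,b=0}^d$ is positive semidefinite. Call $\mathcal K$ a *Hankel cone* if it is a finite product of cones $\mathcal P_d$ and $\mathcal H_d$, of arbitrary degrees. We consider the primal-dual pair

$$
\begin{array}{llll}
\text{minimize} & \langle c,x\rangle & \text{maximize} & \langle b,y\rangle\\
\text{subject to} & Ax=b,\ x\in\mathcal K \qquad & \text{subject to} & c-A^*y=s,\ s\in\mathcal K^*
\end{array}\tag{1}
$$

over such a cone, together with its self-dual homogeneous model

$$
Ax=b\tau,\qquad A^*y+s=c\tau,\qquad \langle b,y\rangle-\langle c,x\rangle=\kappa,\qquad (x,s,\tau,\kappa)\in\mathcal K\times\mathcal K^*\times\mathbb R_+^2. \tag{2}
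$$

Permenter, Friberg and Andersen [11] proved that a relative interior solution of (2) is always informative. It gives a complementary solution if $\tau>0$, an improving ray if $\kappa>0$, and a certificate for facial reduction [4] if $\tau=\kappa=0$.

They also showed why this is hard to use. One must decide from an approximation whether $\tau$, $\kappa$ and certain eigenvalues are exactly zero, and a wrong decision can change the answer completely. On instances of Waki et al. [18], they computed $\tau\approx1$ where the true value is $0$. Those instances are relaxations of a polynomial problem in one variable, so they have the form (1).

In this paper, we ask whether such decisions have short proofs. Decimal approximations are not suitable, because solutions can need exponentially many digits [10]. A number with exponentially many digits may, however, be computed by a short *straight-line program*, that is, a list of arithmetic operations. Deciding the sign of such a number is the problem PosSLP [1]. We prove three results.

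- **Short solutions (Theorem 1).** A strictly feasible semidefinite system with Hankel blocks, of total order $n$ and condition number $C$, has a solution computed by a program of length $n^{O(1)}(\log\log C)^2$. For rational data this is polynomial in the input length.
- **Certified rank decisions (Theorem 2).** For rational data and a Hankel cone, the ranks of a relative interior solution of (2) have certificates of polynomial length that can be checked in polynomial time with a PosSLP oracle. The same holds for an approximation of that solution with error $2^{-2^\ell}$, where $\ell$ is given in unary.
- **Certified status (Theorem 3, Corollary 1).** In the same setting, all the usual pathologies of (1) can be recognized in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. Moreover, feasibility over Hankel cones is in NP if and only if PosSLP is in NP.

Much less is known for general semidefinite programs. Ramana [13] placed feasibility in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals, where a certificate may contain arbitrary real numbers. Membership in NP in the Turing model is open. The problem is polynomial when the order or the number of variables is fixed [12], and in a smoothed sense [14]. It is PosSLP-hard [15].

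Meiburg [7] recently placed the existential theory of the reals in the counting hierarchy. He also obtained the bound $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ for a case of semidefinite feasibility that reduces to linear programming over algebraic numbers. Pataki and Touzov [10] asked whether large semidefinite solutions can be represented in polynomial space, and Theorem 1 answers this for strictly feasible systems with Hankel blocks.

Blocks of order two give second-order cone programming. Our subject is blocks of unbounded order, which cannot be lifted to small ones. Indeed, $\mathcal P_2$ has no second-order cone representation [6], and $\mathcal P_d$ has no representation with blocks of order at most $d$ [2].

The proof does not follow a central path. We write the analytic center as a quadrature rule and compute the digits of its nodes. When the problem is magnified around the nodes, its linear constraints are almost invariant under a dilation centered at them, at all scales outside a set of polynomial length. Positivity prevents the constraints from being almost invariant under a translation. The nodes are therefore the only possible center of the dilation. This center is found by *linear* least squares, and the number of digits gained grows geometrically.

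Some ingredients have precedents. The barrier we use for univariate cones is Nesterov's [9]. Combining fast local convergence with exact arithmetic goes back to Tiwari [16]; see also [5]. Treating separately the few scales at which something changes is familiar from root finding [8] and from the crossover events of Vavasis and Ye [17].

Section 2 collects background. Section 3 proves the two symmetry statements, and Section 4 builds the program. Section 5 applies it to (1) and (2).

## 2 Background on Hankel blocks and exact arithmetic

### 2.1 Subspaces of Hankel type

Let $\mathbb S=\mathbb S^{n_1}\times\dots\times\mathbb S^{n_J}$ be the space of symmetric block-diagonal matrices of order $n=\sum_j n_j\ge2$, with the trace inner product.

For a block of order $d+1$, put $v(t)=(1,t,\dots,t^d)^T$. A symmetric matrix $G$ defines the polynomial $p_G=v^TGv$. A Hankel matrix $H=(y_{a+b})$ defines the linear functional $m_H$ with $m_H(t^k)=y_k$. Then

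$$\langle H,G\rangle=m_H(p_G),\tag{3}$$

and the Hankel matrices form the orthogonal complement of $\{G:p_G=0\}$.

**Definition 1.** *A linear subspace $\mathcal L\subseteq\mathbb S$ has* Hankel type *if each block $j$ is of one of two kinds:*

- *primal: $X_j$ is Hankel for all $X\in\mathcal L$;*
- *dual: $S_j$ is Hankel for all $S\in\mathcal L^\perp$.*

*If both conditions hold, we fix one of them. The* condition number *$C(\mathcal L)$ is the least $C\ge4$ such that $\mathcal L$ contains an $X$ with $C^{-1}I\preceq X\preceq I$. It is infinite if there is no such $C$.*

If $\mathcal L$ has Hankel type, so does $\mathcal L^\perp$.

Every homogeneous linear system over a Hankel cone, possibly with free variables, gives a subspace of Hankel type. Project out the free variables. Represent each $\mathcal H_d$-component by its Hankel matrix, and each $\mathcal P_d$-component $p$ by all matrices $G$ with $p_G=p$. Blocks of the second sort are dual, because the subspace contains every $G$ supported on such a block with $p_G=0$. Nonnegative univariate polynomials are sums of squares. Hence the positive semidefinite elements of the subspace map linearly onto the conic parts of the solutions, and relative interior maps onto relative interior.

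The class contains $\mathbb R_+=\mathcal P_0$ and $\mathbb S^2_+\cong\mathcal H_1$. Rational substitutions add polynomials that are nonnegative on an interval or half-line, and nonnegative trigonometric polynomials. By duality, it also contains positive semidefinite Toeplitz matrices.

We fix $E\in\mathbb S$ with blocks $E_j=\sum_{k=0}^{n_j-1}v(k)v(k)^T$. These are positive definite integer Hankel matrices.

Throughout, $\Gamma$ denotes a number in $[2,2^{n^{O(1)}}]$ that depends only on $n$ and may change from line to line. Numbered constants $\Gamma_1,\Gamma_2$ are fixed numbers of this kind. For instance, $\Gamma^{-1}I\preceq E\preceq\Gamma I$. Logarithms are in base two, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 2.** *A* central pair *for $\mathcal L$ is a pair $(X,S)$ with*

$$X\in\mathcal L,\qquad S\in E+\mathcal L^\perp,\qquad X\succ0,\qquad \tfrac12X^{-1}\preceq S\preceq2X^{-1}.$$

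### 2.2 Straight-line programs

A *program* starts from its inputs and the constant $1$. It applies $+,-,\times,\div$ to earlier values and never divides by zero. Its *length* is the number of operations. The number $2^e$, for an integer $e$, has a program of length $O(\log(2+|e|))$.

Our programs may depend on the instance. In particular, linear algebra is done by Gaussian elimination with suitable pivots fixed in advance.

PosSLP is the problem of deciding whether a division-free program without inputs computes a positive integer. Divisions can be removed by carrying numerators and denominators. A polynomial-time machine with a PosSLP oracle can therefore perform polynomially many exact operations and comparisons on rational numbers given by programs [1].

### 2.3 Small parameters

A formula $\Psi(\varepsilon_1,\dots,\varepsilon_k)$ *holds in the limit* if, for all sufficiently small $\varepsilon_1>0$, it holds for all sufficiently small $\varepsilon_2>0$, and so on in this order. The following lemma is standard.

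**Lemma 1.** *There is a polynomial $Q_0$ with the following property. Let $\Psi(\varepsilon_1,\dots,\varepsilon_k)$, $k\le3$, be a prenex formula over the reals with at most two blocks of quantifiers. Suppose it has at most $L$ variables and $L$ polynomials, of degree at most $L$ and with integer coefficients of bit length at most $2^L$. If $e_1\ge Q_0(L)$ and $e_{i+1}\ge e_i+Q_0(L)$, then $\Psi$ holds in the limit if and only if it holds at $\varepsilon_i=2^{-2^{e_i}}$.*

*Proof.* By [3, Theorem 14.16], $\Psi$ is equivalent to a quantifier-free formula whose polynomials have degrees and coefficient bit lengths at most some $B=2^{L^{O(1)}}$. In each nonzero polynomial, select the term with the least power of $\varepsilon_k$, breaking ties by the power of $\varepsilon_{k-1}$, and so on. This term determines the sign in the limit.

The ratio of any other term to the selected one is at most $2^B\varepsilon_i\prod_{i'<i}\varepsilon_{i'}^{-B}$ in absolute value, for some $i$. There are at most $(B+1)^k$ terms. For a suitable $Q_0$, the selected term therefore also determines the sign at the stated values. $\square$

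Semidefiniteness is expressed without quantifiers by the signs of the coefficients of the characteristic polynomial. Apply Lemma 1 to the formula $\exists X\in\mathcal L:\varepsilon I\preceq X\preceq I$. If a basis of $\mathcal L$ is given by a program of length $L$ without inputs, we obtain

$$C(\mathcal L)<\infty\quad\Longrightarrow\quad\log\log C(\mathcal L)\le(L+n)^{O(1)}.\tag{4}$$

## 3 Symmetries of the optimality conditions

In this section and the next, $\mathcal L$ is a real subspace of Hankel type with $C=C(\mathcal L)<\infty$.

### 3.1 The center and its nodes

**Proposition 1.** *There is a positive definite $X^\star\in\mathcal L$ whose inverse $S^\star$ lies in $E+\mathcal L^\perp$. All eigenvalues of both matrices lie in $[R^{-1},R]$, where $R=\Gamma C$.*

*Proof.* Minimize $\langle E,X\rangle-\ln\det X$ over the positive definite elements of $\mathcal L$. The minimum is attained, and the optimality condition is $S^\star\in E+\mathcal L^\perp$. Thus $\langle E,X^\star\rangle=\langle S^\star,X^\star\rangle=n$, which gives $X^\star\preceq\Gamma I$. If $X\in\mathcal L$ and $C^{-1}I\preceq X\preceq I$, then
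$$C^{-1}\operatorname{tr}S^\star\le\langle S^\star,X\rangle=\langle E,X\rangle\le\operatorname{tr}E,$$
which gives $S^\star\preceq\Gamma C\,I$. $\square$

Put $H_j=X^\star_j$ for a primal block and $H_j=S^\star_j$ for a dual block. In both cases $H_j$ is a positive definite Hankel matrix. Put $p_j=v^TH_j^{-1}v$. The next statement is Gaussian quadrature, with a bound on the nodes.

**Proposition 2.** *Each $H_j$ is a sum of $n_j$ terms $w_i\,v(z_i)v(z_i)^T$ with $w_i>0$, $|z_i|\le nR^2$ and $w_ip_j(z_i)=1$.*

*Proof.* Write $H_j=H=(y_{a+b})_{a,b=0}^d$. Set $y_{2d+1}=0$ and $H'=(y_{a+b+1})_{a,b=0}^d$. The matrix $M=H^{-1}H'$ is self-adjoint for the inner product defined by $H$, and $Me_a=e_{a+1}$ for $a<d$. Hence $H_{ab}=\langle M^ae_0,M^be_0\rangle_H$.

Expanding $e_0$ in an $H$-orthonormal eigenbasis of $M$ gives the decomposition. The nodes $z_i$ are the eigenvalues of $M$, and $\|M\|\le nR^2$. Write the decomposition as $H=VV^T$, where $V$ is square with columns $\sqrt{w_i}\,v(z_i)$. Then $V$ is invertible, so each $w_i$ is positive, and $V^TH^{-1}V=I$ gives $w_ip_j(z_i)=1$. $\square$

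Number all the nodes $i=1,\dots,n$. Let $j(i)$ be the block of node $i$, and let $D_i=2n_{j(i)}-2<2n$. Expand

$$\pi_i(h):=w_i\,p_{j(i)}(z_i+h)=1+\sum_{k=1}^{D_i}c_{ik}h^k.$$

This polynomial is positive on $\mathbb R$. For a real number $\sigma$, called the *level*, define the radius

$$r_i(\sigma)=2^{\rho_i(\sigma)},\qquad \rho_i(\sigma)=\min_{k\ge1,\ c_{ik}\ne0}\frac{\sigma-\log|c_{ik}|}{k}.\tag{5}$$

A block of order one has the known node $z_i=0$. For such a node we set $\rho_i\equiv0$, and all estimates and translations of it below are zero. For the other nodes, we record three facts.

- **(R1)** The function $\rho_i$ is concave and piecewise affine, with slopes in $\{1,\frac12,\dots,\frac1{D_i}\}$.
- **(R2)** For $\sigma\ge0$, the polynomial $\hat\pi_i(h)=2^{-\sigma}\pi_i(r_i(\sigma)h)$ has constant term $2^{-\sigma}$. Its coefficients have absolute value at most one, and one of them has absolute value exactly one.
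- **(R3)** We have $|\log w_i|=O(n\log R)$ and $|\rho_i(\sigma)|\le|\sigma|+O(n\log R)$. There is a level $\sigma_{\max}=O(n^2\log R)$ with $r_i(\sigma_{\max})\ge|z_i|$ for all $i$.

The first two are immediate from (5). For the third, Propositions 1 and 2 give $R^{-O(n)}\le w_i\le R$ and $|c_{ik}|\le R^{O(n)}$. They also give $c_{iD_i}\ge w_i/R$.

Call $u\in\mathbb R^n$ *$\sigma$-accurate* if $|u_i-z_i|\le r_i(\sigma)$ for all $i$. The zero vector is $\sigma_{\max}$-accurate, and our aim is to reach a negative level.

### 3.2 A lifted subspace

We give each node its own copy of its block. Let $\mathcal W$ be the space of tuples $\zeta=(q_i,m_i)_{i=1}^n$, where $q_i$ is a polynomial of degree at most $D_i$ and $m_i$ is a linear functional on such polynomials.

Given $(X,S)\in\mathcal L\times(E+\mathcal L^\perp)$, write $(H,G)=(X_j,S_j)$ for a primal block and $(H,G)=(S_j,X_j)$ for a dual block. Then $H$ is Hankel. Let $\mathcal A\subseteq\mathcal W$ be the affine set of all $\zeta$ such that, for some such $(X,S)$ and every block $j$,

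$$q_i=p_G\quad\text{whenever }j(i)=j,\qquad\qquad\sum_{i:\,j(i)=j}m_i=m_H.$$

It contains the point $\zeta^\star=(p_{j(i)},\,w_i\,\mathrm{ev}_{z_i})_i$, where $\mathrm{ev}$ denotes evaluation. Put

$$\mathcal N=\operatorname{span}\{(\zeta,1):\zeta\in\mathcal A\}\subseteq\mathcal W\times\mathbb R.$$

The ambient space has dimension $N\le4n^2$. A basis of $\mathcal N$ is obtained from a basis of $\mathcal L$ by linear algebra, without knowledge of the nodes.

An element of $\mathcal N$ with last coordinate zero is a difference of two points of $\mathcal A$. By (3), it satisfies

$$\sum_i m_i(q_i)=\langle X-X',S-S'\rangle=0.\tag{6}$$

For centers $u\in\mathbb R^n$, positive vectors $r,\omega\in\mathbb R^n$ and a number $\vartheta>0$, let $T(u,r,\omega,\vartheta)$ be the change of coordinates

$$\hat q_i(h)=\frac{\omega_i}{\vartheta}\,q_i(u_i+r_ih),\qquad \hat m_i(g)=\frac1{\omega_i}\,m_i\Big(g\Big(\frac{t-u_i}{r_i}\Big)\Big),$$

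which leaves the last coordinate unchanged. We identify $\hat q_i$ with its coefficients and $\hat m_i$ with its values on $1,h,\dots,h^{D_i}$. Thus $T$ maps onto $\mathbb R^N$, and $\hat m_i(\hat q_i)=m_i(q_i)/\vartheta$.

The *true coordinates at level $\sigma$* are $T_\sigma=T(z,r(\sigma),w,2^\sigma)$. In them, $(\zeta^\star,1)$ becomes

$$x^\star=\big((\hat\pi_i,\mathrm{ev}_0)_i,\,1\big),\qquad \|x^\star\|\le\sqrt N\quad\text{for }\sigma\ge0.$$

Let $P_\sigma$ be the orthogonal projector onto $T_\sigma\mathcal N$. The *defect* of a linear operator $F$ on $\mathcal W\times\mathbb R$ is the seminorm

$$\delta_\sigma(F)=\|(I-P_\sigma)\,T_\sigma FT_\sigma^{-1}\,P_\sigma\|.$$

It measures how far $F$ is from preserving $\mathcal N$.

We use two families of operators, both of which send the last coordinate to zero. For $a\in\mathbb R^n$, the *translation* $\nabla_a$ acts by

$$q_i\mapsto a_iq_i',\qquad m_i\mapsto\big(g\mapsto-a_i\,m_i(g')\big).$$

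For fixed speeds $\alpha\in\mathbb R^n$, the *dilation* $\mathcal E(u)$ centered at $u$ acts by

$$q_i\mapsto\alpha_i(t-u_i)q_i'-q_i,\qquad m_i\mapsto\big(g\mapsto-\alpha_i\,m_i((t-u_i)g')\big).$$

A dilation is an affine function of its center:

$$\mathcal E(u)-\mathcal E(z)=\nabla_a,\qquad a_i=\alpha_i(z_i-u_i).\tag{7}$$

### 3.3 Dilations are almost symmetries

We begin with a general fact about a subspace under a diagonal flow.

**Lemma 2.** *Let $\Delta=\operatorname{diag}(\beta_1,\dots,\beta_N)$ with $N\ge2$ and $|\beta_i|\le\beta$. Suppose that distinct entries differ by at least $\gamma>0$. Let $\mathcal U_\sigma=2^{\sigma\Delta}\mathcal U$ for a nonzero subspace $\mathcal U\subseteq\mathbb R^N$.*

*Every compact interval is covered by at most $1+4N\beta/\gamma$ closed intervals, called windows, each followed by a gap of length at most $2N\log N/\gamma$. For $\sigma$ in a window $[\sigma_0,\sigma_1]$ and $x\in\mathcal U_\sigma$,*

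$$\operatorname{dist}(\Delta x,\mathcal U_\sigma)\le2\beta N\,2^{-\gamma\min(\sigma-\sigma_0,\ \sigma_1-\sigma)}\|x\|.$$

*Proof.* Let $U$ be a basis matrix of $\mathcal U$. For a set $B$ of $\dim\mathcal U$ rows, let $V_B(\sigma)$ be the absolute value of the corresponding minor of $2^{\sigma\Delta}U$. When it is nonzero, $\log V_B$ is affine in $\sigma$, with slope $\beta(B)=\sum_{i\in B}\beta_i$. Hence $f=\max_B\log V_B$ is convex.

Start a window at $\sigma_0$, and choose $B$ attaining $f(\sigma_0)$. Then $\mathcal U_\sigma$ is the graph $x_{B^c}=Z(\sigma)x_B$, where

$$Z_{ij}(\sigma)=2^{(\sigma-\sigma_0)(\beta_i-\beta_j)}Z_{ij}(\sigma_0),\qquad i\notin B,\ j\in B.$$

By Cramer's rule, $|Z_{ij}(\sigma_0)|\le1$. Let $\sigma_1$ be the last point of the interval up to which all $|Z_{ij}|$ remain at most one. If $\beta_i\ne\beta_j$, then $|Z_{ij}(\sigma)|\le2^{-\gamma\min(\sigma-\sigma_0,\sigma_1-\sigma)}$ on the window.

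For $x\in\mathcal U_\sigma$, compare $\Delta x$ with the element of $\mathcal U_\sigma$ that has the same coordinates in $B$. Their difference has coordinates $\sum_j(\beta_i-\beta_j)Z_{ij}(\sigma)x_j$ for $i\notin B$. This proves the estimate.

It remains to count windows. If $\sigma_1$ is not the right endpoint, then $|Z_{ij}(\sigma_1)|=1$ for some pair with $\beta_i-\beta_j\ge\gamma$. The set $B'=B\cup\{i\}\setminus\{j\}$ satisfies $V_{B'}(\sigma_1)=V_B(\sigma_1)$ and $\beta(B')\ge\beta(B)+\gamma$. By Hadamard's inequality, $f(\sigma_1)\le\log V_B(\sigma_1)+N\log N$. With $g=2N\log N/\gamma$, we obtain

$$f(\sigma_1+g)-f(\sigma_1)\ge(\beta(B)+\gamma)g-N\log N=(\beta(B)+\gamma/2)\,g.$$

Start the next window at $\sigma_1+g$. By convexity, the set chosen there has slope at least $\beta(B)+\gamma/2$. All slopes lie in $[-N\beta,N\beta]$, which gives the count. $\square$

From now on, let $\gamma=1/(4n^2)$.

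**Proposition 3.** *The interval $[0,\sigma_{\max}]$ contains $n^{O(1)}$ windows with disjoint interiors, whose complement has total length $n^{O(1)}$. On each window every $\rho_i$ has a constant slope $\alpha_i$. For these speeds,*

$$\delta_\sigma(\mathcal E(z))\le\Gamma\,2^{-\gamma\,d(\sigma)},$$

*where $d(\sigma)$ is the distance from $\sigma$ to the nearer end of its window.*

*Proof.* By (R1), we can split $[0,\sigma_{\max}]$ into at most $2n^2$ intervals on which all the $\rho_i$ are affine. Consider one of them.

The matrix $\Delta=T_\sigma\mathcal E(z)T_\sigma^{-1}$ is diagonal. Its entry is $k\alpha_i-1$ on the $k$th coefficient of $\hat q_i$, is $-k\alpha_i$ on $\hat m_i(h^k)$, and is $0$ on the last coordinate. The definition of $T_\sigma$ shows that $T_\sigma=2^{(\sigma-\sigma')\Delta}T_{\sigma'}$ for $\sigma,\sigma'$ in the interval.

The entries of $\Delta$ have absolute value at most $2n$ and denominators at most $2n$. Distinct entries therefore differ by at least $\gamma$, and Lemma 2 applies. $\square$

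### 3.4 Translations are not

The next proposition is where the one-dimensional structure is essential.

**Proposition 4.** *There is a constant $\Gamma_1$ such that, whenever $2^\sigma\ge\Gamma_1$,*

$$\delta_\sigma(\nabla_a)\ge\Gamma_1^{-1}\max_i\frac{|a_i|}{r_i(\sigma)}$$

*for all $a\in\mathbb R^n$ that vanish on the blocks of order one.*

*Proof.* Put $\hat a_i=a_i/r_i(\sigma)$ and normalize so that $\max_i|\hat a_i|=1$. Write $\delta=\delta_\sigma(\nabla_a)$ and $F=T_\sigma\nabla_aT_\sigma^{-1}$.

The matrix $F$ is the translation by $\hat a$ in the variable $h$, so $\delta\le\|F\|\le2n$. The matrix $F_0=F-(I-P_\sigma)FP_\sigma$ preserves $T_\sigma\mathcal N$. It satisfies $\|F-F_0\|=\delta$ and $\|F_0\|\le4n$. For $\mu\in[-1,1]$, let

$$x=e^{\mu F}x^\star,\qquad x'=e^{\mu F_0}x^\star\in T_\sigma\mathcal N.$$

Then $\|x-x'\|\le\Gamma\delta$. The last coordinate of $x$ is one, so the last coordinate $\theta$ of $x'$ satisfies $|\theta-1|\le\Gamma\delta$.

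Let $Q$ be the quadratic form $\sum_i\hat m_i(\hat q_i)$ on $\mathbb R^N$. The vector $x'-\theta x^\star$ lies in $T_\sigma\mathcal N$ and has last coordinate zero. By (6), $Q(x'-\theta x^\star)=0$. This vector is within $\Gamma\delta$ of $x-x^\star$, and both have norm at most $\Gamma$. Hence

$$|Q(x-x^\star)|\le\Gamma\delta.$$

On the other hand, the $i$th component of $x$ is $(\hat\pi_i(\cdot+\mu\hat a_i),\,\mathrm{ev}_{-\mu\hat a_i})$. Therefore

$$-Q(x-x^\star)=\sum_i\big[\hat\pi_i(\mu\hat a_i)+\hat\pi_i(-\mu\hat a_i)-2\hat\pi_i(0)\big].\tag{8}$$

Every $\hat\pi_i$ is nonnegative, and $\hat\pi_i(0)=2^{-\sigma}$. Choose $i$ with $|\hat a_i|=1$. By (R2), $\hat\pi_i$ has a coefficient of absolute value one. Lagrange interpolation at equally spaced points then shows that its maximum on $[-1,1]$ is at least $\Gamma^{-1}$.

For a suitable $\mu$, the right side of (8) is thus at least $\Gamma^{-1}-2n2^{-\sigma}$. Taking $\Gamma_1$ large enough proves the claim. $\square$

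## 4 A program based on approximate symmetry

We now compute the nodes. The exponents, speeds and small integers used below depend on the instance and are written into the program as constants.

### 4.1 Short and long steps

A *short step* turns a $\sigma$-accurate $u$ into a $(\sigma-1)$-accurate one. It adds to $u_i$ the multiple of $2^{\lfloor\rho_i(\sigma)\rfloor-1}$ nearest to $z_i-u_i$. The multiplier is an integer of absolute value at most four. The remaining error is at most $r_i(\sigma)/4$, and this is at most $r_i(\sigma-1)$ by (R1).

A *long step* obtains many digits from the data at once.

---

**Algorithm 1: long step.** The input is a $\sigma$-accurate $u$, where $\sigma$ lies in a window with speeds $\alpha$.

1. Round $r_i(\sigma)$, $w_i$ and $2^\sigma$ down to powers of two, obtaining $\tilde r_i$, $\tilde w_i$ and $\tilde\vartheta$.
2. Form $\tilde T=T(u,\tilde r,\tilde w,\tilde\vartheta)$ and the orthogonal projector $\tilde P$ onto $\tilde T\mathcal N$.
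3. Return the vector $u'$ that minimizes $\|(I-\tilde P)\,\tilde T\mathcal E(u')\tilde T^{-1}\,\tilde P\|_F$.

---

By (7), step 3 is a linear least-squares problem. Thus the algorithm uses only rational operations.

**Lemma 3.** *There is a constant $\Gamma_2$ with the following property. If $2^\sigma\ge\Gamma_1$, then the minimizer in Algorithm 1 is unique and*

$$|u_i'-z_i|\le\Gamma_2\,2^{-\gamma d(\sigma)}\,r_i(\sigma)\qquad\text{for all }i.$$

*In particular, if $d(\sigma)\ge d_0:=2\gamma^{-1}\log\Gamma_2$, then $u'$ is $(\sigma-\gamma d(\sigma)/2)$-accurate.*

*Proof.* On $\hat q_i$, the map $\tilde TT_\sigma^{-1}$ substitutes

$$h\mapsto\frac{u_i-z_i}{r_i(\sigma)}+\frac{\tilde r_i}{r_i(\sigma)}\,h$$

and multiplies by a number in $[\frac12,2]$. The shift has absolute value at most one, and the factor of $h$ lies in $[\frac12,1]$. On $\hat m_i$, the map is the inverse transpose of this, up to a factor in $[\frac12,2]$. So $\tilde TT_\sigma^{-1}$ and its inverse have norm at most $\Gamma$.

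It follows that the seminorm $|F|:=\|(I-\tilde P)\tilde TF\tilde T^{-1}\tilde P\|_F$ agrees with $\delta_\sigma(F)$ up to a factor $\Gamma$. By Proposition 4 and (7), the least-squares problem has full column rank, which gives uniqueness.

Minimality and Proposition 3 give

$$|\mathcal E(u')-\mathcal E(z)|\le2\,|\mathcal E(z)|\le\Gamma\,2^{-\gamma d(\sigma)}.$$

Now apply (7) and Proposition 4, using $\alpha_i\ge1/(2n)$. The last assertion follows because $\rho_i$ has slopes at most one. $\square$

### 4.2 The complete program

Put $\eta=1/(60n^5)$.

---

**Algorithm 2: a central pair for $\mathcal L$.**

1. Set $u=0$ and $\sigma=\sigma_{\max}$.
2. While $\sigma>-2n\log(1/\eta)$, do the following.
   - If $2^\sigma\ge\Gamma_1$ and $\sigma$ lies in a window with $d(\sigma)\ge d_0$, take a long step and lower $\sigma$ by $\gamma d(\sigma)/2$.
   - Otherwise, take a short step and lower $\sigma$ by one.
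3. Choose binary floating-point numbers $\bar w_i$ with $O(\log n)$ significant bits and $|\bar w_i/w_i-1|\le\eta$. Form $\tilde H_j=\sum_{i:\,j(i)=j}\bar w_i\,v(u_i)v(u_i)^T$.
4. Let $\tilde X_j=\tilde H_j$ for primal blocks and $\tilde X_j=\tilde H_j^{-1}$ for dual blocks.
5. Return the projection $X$ of $\tilde X$ onto $\mathcal L$ in the norm $\|\tilde X^{-1/2}\cdot\tilde X^{-1/2}\|_F$. Return also the projection $S$ of $\tilde X^{-1}$ onto $E+\mathcal L^\perp$ in the norm $\|\tilde X^{1/2}\cdot\tilde X^{1/2}\|_F$.

---

The squares of both norms are rational in $\tilde X$, so no square roots are taken.

**Theorem 1.** *Let $\mathcal L\subseteq\mathbb S$ have Hankel type and contain a positive definite matrix. For any basis of $\mathcal L$, there is a program of length*

$$n^{O(1)}\big(\log\log C(\mathcal L)\big)^2$$

*that takes the entries of this basis as inputs and computes a central pair for $\mathcal L$. In particular, it computes a positive definite element of $\mathcal L$.*

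*If the basis is rational, and is given explicitly or by a program, then the length is polynomial in $n$ and the length of that description.*

*Proof.* We analyze Algorithm 2.

*Length.* Short steps begin only in a union of $n^{O(1)}$ intervals of total length $n^{O(1)}$. Each lowers $\sigma$ by one, so there are $n^{O(1)}$ of them.

Consider long steps in a window $[\sigma_0,\sigma_1]$. In its upper half, each multiplies $\sigma_1-\sigma$ by $1+\gamma/2$. In its lower half, each multiplies $\sigma-\sigma_0$ by $1-\gamma/2$. They are taken only when these distances are at least $d_0\ge1$. Each window therefore has $O(\gamma^{-1}\log(2+\sigma_{\max}))$ long steps.

A step consists of $n^{O(1)}$ operations and the construction of $O(n)$ powers of two. By (R3), the exponents have absolute value at most $n^{O(1)}\log C$. This gives the stated length, and (4) gives the assertion for rational data.

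*Accuracy of $\tilde H_j$.* At the end of step 2, (R1) gives $|u_i-z_i|\le\eta\,r_i(0)$. Fix a block $j$ and a polynomial $g$ of degree less than $n_j$. Identify $g$ with its coefficient vector, and suppose that $g^TH_jg=1$. By the Cauchy–Schwarz inequality, $g(t)^2\le p_j(t)$ for real $t$.

For a node $i$ of this block, let $\varphi(h)=\sqrt{w_i}\,g(z_i+r_i(0)h)$. By (R2) at level zero, $\varphi^2\le2n$ on $[-1,1]$. Markov's inequality gives $|\varphi'|\le n^2\sqrt{2n}$ there. Hence

$$|w_ig(u_i)^2-w_ig(z_i)^2|\le4n^3\eta.$$

Summing over $i$ and allowing for the error in the weights, we obtain

$$|g^T\tilde H_jg-1|\le4n^4\eta+\eta(1+4n^4\eta)\le\frac1{10n}.$$

Thus $\tilde X\succ0$, and all eigenvalues of $\tilde X^{-1}X^\star$ and of $\tilde XS^\star$ are within $1/(9n)$ of one.

*The projections.* In the norms of step 5, $X^\star$ is within $1/9$ of $\tilde X$, and $S^\star$ is within $1/9$ of $\tilde X^{-1}$. The projections are at least as close. Therefore

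$$\tfrac89\tilde X\preceq X\preceq\tfrac{10}9\tilde X,\qquad\tfrac89\tilde X^{-1}\preceq S\preceq\tfrac{10}9\tilde X^{-1},$$

and $(X,S)$ is a central pair. $\square$

**Remark 1.** The only digits of the nodes that are written into the program are those supplied by short steps. There are $n^{O(1)}$ of them, however large $C$ is. All the other digits are computed from the data.

## 5 Certificates for homogeneous models

### 5.1 Relative interior solutions and their ranks

We now drop strict feasibility. For a subspace $\mathcal L$, let $\mathcal F$ be the cone of its positive semidefinite elements. Let $\nu_j$ be the largest rank of $X_j$ over $X\in\mathcal F$. A point of $\mathcal F$ lies in its relative interior exactly when it attains all these ranks.

**Theorem 2.** *There is a nondeterministic polynomial-time algorithm with a PosSLP oracle that has the following behavior. Its input is a program for a rational basis of a subspace $\mathcal L$ of Hankel type, and an integer $\ell$ in unary. At least one branch accepts, and every accepting branch returns the ranks $\nu_1,\dots,\nu_J$.*

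*If $\mathcal F\ne\{0\}$, every accepting branch also returns a program for a matrix $Y$ such that*

$$\tfrac n2\le\langle E,Y\rangle\le2n\qquad\text{and}\qquad\|Y-X\|\le2^{-2^\ell}\ \text{ for some }X\in\operatorname{relint}\mathcal F.$$

*Proof.* For $\varepsilon>0$, let $\Phi(X)=X+\varepsilon\langle E,X\rangle E$ and $\mathcal L_\varepsilon=\Phi(\mathcal L)$. The map $\Phi$ is self-adjoint, so $\mathcal L_\varepsilon^\perp=\Phi^{-1}(\mathcal L^\perp)$. Both $\Phi$ and $\Phi^{-1}$ add a multiple of $E$ to their argument. Hence $\mathcal L_\varepsilon$ has Hankel type. If $\mathcal F\neq\{0\}$, it contains a positive definite matrix.

Let $\Psi(\varepsilon_1,\varepsilon_2)$ be the statement that every central pair $(Y,Z)$ for $\mathcal L_{\varepsilon_2}$ has the following two properties:

1. $\|Y-X\|<\varepsilon_1$ for some $X\in\mathcal F$.
2. For each $j$ with $\nu_j>0$, the $\nu_j$th largest eigenvalue of $Y_j$ exceeds $2\varepsilon_1$.

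We show that $\Psi$ holds in the limit. Every central pair satisfies $\langle E,Y\rangle=\langle Z,Y\rangle\in[n/2,2n]$. The matrices $Y$ are therefore bounded, and their limit points as $\varepsilon_2\to0$ lie in $\mathcal F$. This gives property 1 for each fixed $\varepsilon_1$ and all small $\varepsilon_2$.

Property 2 is vacuous if $\mathcal F=\{0\}$. Otherwise, fix $X^0\in\operatorname{relint}\mathcal F$ with $\langle E,X^0\rangle=1$, and let $Y'=X^0+\varepsilon_2E\in\mathcal L_{\varepsilon_2}$. If $\varepsilon_2\langle E,E\rangle\le1$, then

$$\langle Y^{-1},Y'\rangle\le2\langle Z,Y'\rangle=2\langle E,Y'\rangle\le4.$$

Thus $X^0\preceq Y'\preceq4Y$. Property 2 follows as soon as $8\varepsilon_1$ is smaller than every positive eigenvalue of $X^0$.

The statement $\Psi$ is a $\forall\exists$ formula to which Lemma 1 applies. Its parameter $L$ is polynomial in the input length, with a bound that does not depend on the $\nu_j$. We can therefore construct in polynomial time programs for numbers $\varepsilon_1\le2^{-2^\ell}$ and $\varepsilon_2$ at which $\Psi$ is true.

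The algorithm now guesses a program of polynomial length and checks one of two alternatives with the oracle.

- The program computes a positive definite element of $\mathcal L^\perp$. Then $\mathcal F=\{0\}$, and the algorithm returns zero ranks.
- The program computes a central pair $(Y,Z)$ for $\mathcal L_{\varepsilon_2}$. The algorithm returns $Y$ and, for each $j$, the number of eigenvalues of $Y_j$ that exceed $\varepsilon_1$. This number is found by applying Descartes' rule to the characteristic polynomial of $Y_j-\varepsilon_1I$.

In the second case, properties 1 and 2 show that the count equals $\nu_j$. They also show that the matrix $X$ in property 1 attains all the ranks $\nu_j$, so it lies in $\operatorname{relint}\mathcal F$.

Finally, some branch accepts. If $\mathcal F=\{0\}$, then $\mathcal L^\perp$ contains a positive definite matrix by separation, and we apply Theorem 1 to $\mathcal L^\perp$. Otherwise we apply it to $\mathcal L_{\varepsilon_2}$. $\square$

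Apply Theorem 2 to the subspace that Section 2.1 associates with (2). The ranks of the scalar blocks decide whether $\tau>0$, $\kappa>0$ or $\tau=\kappa=0$. In the last case, the remaining blocks approximate the facial reduction certificates of [11] and give their exact ranks.

### 5.2 The status of a primal-dual pair

A problem is *weakly infeasible* if it is infeasible and its dual has no improving ray.

**Theorem 3.** *Consider instances of (1) with rational data and a Hankel cone $\mathcal K$. Each of the following properties defines a language in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

1. *A relative interior solution of (2) has $\tau>0$; it has $\kappa>0$; it has $\tau=\kappa=0$.*
2. *The primal is feasible; it satisfies Slater's condition; it is weakly infeasible.*
3. *The primal optimal value is at most a given rational number; it equals $-\infty$; it is attained.*
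4. *Both problems are feasible and their optimal values are equal.*

*The analogues of statements 2 and 3 hold for the dual.*

*Proof.* Call a system of linear equations over a Hankel cone, possibly with free variables, a *Hankel system*. Allow its coefficients to be given by programs. After homogenization with a scalar $\tau\ge0$, the system is feasible exactly when the $\tau$-block has maximal rank one. It satisfies Slater's condition exactly when all the maximal ranks are full. By Theorem 2, both questions lie in the stated class.

This class is closed under Boolean combinations, and the existence of an improving ray is a Hankel system. Statements 1 and 2 follow, for the dual as well as the primal.

By Lemma 1, the class also contains the question whether a Hankel system depending polynomially on at most three small parameters is feasible in the limit. We use this for the remaining statements.

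The primal optimal value is at most $\xi$ exactly when the primal constraints, together with $\langle c,x\rangle\le\xi+\varepsilon_1$, are feasible in the limit. For the value $-\infty$, use the inequality $\varepsilon_1\langle c,x\rangle\le-1$ instead. For statement 4, use the constraints of both problems together with $\langle c,x\rangle-\langle b,y\rangle\le\varepsilon_1$.

For attainment, fix a rational $e\in\operatorname{int}\mathcal K^*$ of polynomial size. Let $\phi(M)$ be the primal optimal value under the extra constraint $\langle e,x\rangle\le M$. This restricted problem has a compact feasible set and a strictly feasible dual. Whenever it is feasible,

$$\phi(M)=\sup\{\langle b,y\rangle-M\lambda:\ c+\lambda e-A^*y\in\mathcal K^*,\ \lambda\ge0\}.$$

Consider the Hankel system

$$
\begin{gathered}
Ax=b,\quad x\in\mathcal K,\quad\varepsilon_1\langle e,x\rangle\le1,\qquad c+\lambda e-A^*y\in\mathcal K^*,\quad\lambda\ge0,\\
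\varepsilon_2\big(\langle c,x\rangle-\langle b,y\rangle-\varepsilon_3\big)+\lambda\le0.
\end{gathered}
$$

There are three cases.

- If the primal is infeasible, so is this system.
- If the primal optimal value is attained, then $\phi$ is eventually constant, and the system is feasible in the limit.
- If the primal is feasible and its value is not attained, then for each small $\varepsilon_1$ we have $\phi(1/\varepsilon_2)<\phi(1/\varepsilon_1)$ for all small $\varepsilon_2$. The system is then infeasible for all small $\varepsilon_3$.

Thus attainment is equivalent to feasibility in the limit.

To obtain statement 3 for the dual, split $y$ into nonnegative parts. This puts the dual in primal form and preserves its optimal value, up to sign, and whether it is attained. $\square$

The oracle cannot be avoided unless PosSLP itself has short certificates. The hardness part of the next corollary is due to Tarasov and Vyalyi [15]. We repeat the argument to show that it stays within our class.

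**Corollary 1.** *Feasibility of rational linear systems over Hankel cones is in $\mathrm{NP}$ if and only if PosSLP is in $\mathrm{NP}$. In that case, all the languages in Theorem 3 are in $\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* An integer $a$ is not positive exactly when $1-a$ is positive. So if PosSLP is in NP, it is also in coNP, and the oracle in Theorem 3 can be replaced by certificates.

Conversely, we reduce PosSLP to feasibility. The identities

$$4ab=(a+b)^2-(a-b)^2,\qquad(a-b)^2=2a^2+2b^2-(a+b)^2$$

allow the output of a program to be written as $f-g$. Here $f$ and $g$ are computed from $0$ and $1$ by addition, squaring and multiplication by positive rationals, with polynomial overhead.

Replace each assignment in these two computations by the inequality "$\ge$". Then $f$ and $g$ are the optimal values of strictly feasible minimization problems over products of $\mathcal P_0$ and $\mathcal H_1$. Their duals attain the same values. Hence $f-g\ge1$ exactly when there are a dual feasible point for $f$ and a primal feasible point for $g$ whose objective values differ by at least one. This is a Hankel system. $\square$

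## 6 Conclusions

For semidefinite programs with Hankel blocks and rational data, the zero tests needed to read the homogeneous model have certificates of polynomial length. Checking them requires only exact rational arithmetic. The length does not depend on Slater's condition, strict complementarity or the singularity degree.

Two problems remain open. The first is to find these certificates efficiently. Our programs contain polynomially many bits of information about the analytic center, and we have not shown how to compute those bits.

The second is to treat general blocks. Lemma 2 holds for any diagonal flow, but the argument of Proposition 4 fails already in order three. Take $X=e_1e_1^T$ and $S=e_3e_3^T$. The congruence by $I+\mu e_2e_1^T$ moves $X$, fixes $S$ and keeps their inner product zero, so the analogue of (8) vanishes identically. This cannot occur for a node on the curve $v(t)$, because a nonzero univariate polynomial has only finitely many zeros. Whether general semidefinite feasibility lies in $\mathrm{NP}^{\mathrm{PosSLP}}$ is not settled here.
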